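# Linear-quadratic stochastic differential games with shared affine state constraints that hold almost surely

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study $N$-player linear-quadratic stochastic differential games whose common state must stay in a bounded polytope with probability one. Controls are unbounded and there are no cross control weights. Each player's control authority is a multiple of the nondegenerate noise covariance, which is automatic for a scalar state. For discounted costs, we characterize the stationary, locally Hölder feedback equilibria. We prove that every nonempty coalition guards the constraint in some equilibrium, while the costs of the other players stay bounded. In the equilibria we construct, at a small distance $d$ from the interior of a facet, each of $m$ guards supplies the drift $1/((2m-1)d)$ to leading order, in units of the noise and whatever their costs. For a scalar state, every equilibrium obeys this law. When violations are priced and the prices grow in fixed ratios, locally bounded families of equilibria exist, and their limits are guarded only by the players with the largest product of price and efficiency. Finally, we prove existence on any finite horizon when the costs include convex quadratic terms in the mean state.

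## I. Introduction

Agents who act on a common stochastic system often share a hard limit on its state, such as the reserve level of a storage unit fed by several generators. Each agent needs the limit to be respected and would like someone else to pay for this. A theory of such games should say whether a feedback equilibrium exists, and who enforces the constraint.

Mohapatra and Reddy [1] studied scalar linear-quadratic mean-field-type difference games with affine constraints on the means of the state and controls. They showed that a solution of a linear complementarity problem, when there is one, yields an equilibrium. A constraint on the mean leaves individual trajectories free to cross the limit. Accordingly, [1] lists constraints on the variables themselves, and continuous time, as the next problems.

For deterministic constrained games, conditions for open-loop equilibria are given in [2], [3], and for feedback equilibria in [4], [5]. Chance constraints are treated in [6]. For a single controller, almost-sure state constraints were solved by Lasry and Lions [7]; see [8] for a recent treatment by backward equations. Their framework appears in mean field games [9] and in explicitly solvable symmetric games [10], where each player steers a separate state. The Hamilton–Jacobi systems of nonzero-sum games have been solved with finite boundary data or on the whole space [11]–[13]. We know of no general existence theorem for heterogeneous players who must keep a common diffusion in a given set by controlling its drift. These systems have no comparison principle, and the known estimates degenerate as the boundary data tend to infinity.

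This paper provides such a theorem and describes the equilibria. We assume a bounded polytope, unbounded controls, no cross control weights, and control authority proportional to a nondegenerate noise covariance. We assume no symmetry, potential structure or smallness. For discounted costs we prove the following.

- Stationary feedback equilibria correspond exactly to nonnegative solutions of the Hamilton–Jacobi system whose *sum* blows up at the boundary (Theorem 1).
- Every nonempty coalition guards the constraint in some equilibrium. Multipliers that grow in fixed ratios, as in Rosen's normalized equilibria [14], select the coalition along locally bounded families (Theorem 2).
- In the equilibria we construct, $m$ guards share the effort equally near a facet, with the constant $1/(2m-1)$ (Theorem 3).
- For a scalar state, no other boundary behavior is possible (Theorem 4).

We then prove existence for a finite-horizon game with convex quadratic costs on the mean state (Theorem 5).

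Our starting point is the logarithmic transformation [15]. It does not linearize the game, but it makes the exponentials of all value functions solve equations with one common divergence-form operator. This permits estimates that do not depend on the size of the boundary data.

The paper is organized as follows. Section II introduces the game. Section III treats discounted costs, and Section IV the mean-field-type game. Section V applies the results to energy storage, and Section VI concludes.

*Notation.* A prime denotes transposition and $\|\cdot\|$ the supremum norm. $B_r$ is a ball of radius $r$, and $d(x)$ is the distance from $x$ to the boundary of the constraint set. The constants $C,c>0$ and $\alpha\in(0,1)$ may change from line to line.

## II. Preliminaries

Each player $i\in\mathsf N=\{1,\dots,N\}$ acts on a state $x_t\in\mathbb R^n$ and minimizes $J^i$, where

$$dx_t=\Big(Ax_t+\mathsf c+\sum_{i}B^iu^i_t\Big)dt+\sigma\,dw_t,\tag{1a}$$

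$$x_t\in\Omega:=\{x:\mathsf Mx+\mathsf p>0\}\quad\text{for all }t,\text{ almost surely},\tag{1b}$$

$$J^i=\tfrac12\,\mathbb E\int_0^\infty e^{-\delta t}\big(x_t'Q^ix_t+u_t^{i\prime}R^iu^i_t\big)dt.\tag{1c}$$

Here $w$ is a standard Brownian motion in $\mathbb R^n$.

**Assumption 1.**

(i) $\Omega$ is nonempty and bounded, $\sigma$ is invertible, and $\delta>0$.

(ii) Each $Q^i$ is positive semidefinite and each $R^i$ is positive definite.

(iii) $B^i(R^i)^{-1}B^{i\prime}=\kappa_i\,\sigma\sigma'$ for some $\kappa_i>0$.

We call $\kappa_i$ the *efficiency* of player $i$. Item (iii) is the matching condition of path integral control [16]. For a scalar state it only says that $B^i\ne0$.

*Remark 1.* Take $\sigma^{-1}x$ as the state and $u_i=\sigma^{-1}B^iu^i$ as the control. The cheapest way to produce $u_i$ costs $|u_i|^2/(2\kappa_i)$. With $J_i=\kappa_iJ^i$, the game becomes

$$dx_t=\Big(b(x_t)+\sum_iu_{i,t}\Big)dt+dw_t,\qquad J_i=\mathbb E\int_0^\infty e^{-\delta t}\big(f_i(x_t)+\tfrac12|u_{i,t}|^2\big)dt.\tag{2}$$

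We work with (2) and keep the name $\Omega$. The proofs use only that $b$ and $f_i\ge0$ are Lipschitz on $\bar\Omega$.

A *profile* $\gamma$ consists of locally Hölder maps $\gamma_i:\Omega\to\mathbb R^n$. An *admissible control* of player $i$ from $x$ is a progressively measurable process $u$ with $\mathbb E\int_0^\infty e^{-\delta t}|u_t|^2dt<\infty$, together with a weak solution of (2) that starts at $x$ and satisfies (1b), in which $u_i=u$ and $u_j=\gamma_j(x_t)$ for $j\ne i$.

**Definition 1.** A profile is a *feedback generalized Nash equilibrium* (FGNE) if, for every $i$ and every initial state, $\gamma_i(x_t)$ is admissible and minimizes $J_i$ among admissible controls. Write $V_i(x)$ for the resulting cost. The FGNE is *guarded by* a nonempty set $S\subseteq\mathsf N$ if $V_j$ is bounded for $j\notin S$ and $V_i-V_j$ is bounded for $i,j\in S$.

For a scalar weight $a>0$, put

$$L_av:=\frac1{2a}\operatorname{div}(a\nabla v)+b\cdot\nabla v,\qquad L:=\tfrac12\Delta+b\cdot\nabla .$$

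For $\psi>0$, direct differentiation gives

$$L_{a\psi^2}(y/\psi)=\big(L_ay-y\,L_a\psi/\psi\big)/\psi.\tag{3}$$

If $y>0$ and $L_ay=-hy$, multiplying by $av^2/y$ and integrating by parts gives the Hardy inequality

$$\int av^2\big(h+\tfrac14|\nabla\log y|^2\big)\le\int a\,|\nabla v-vb|^2\tag{4}$$

for compactly supported Lipschitz $v$.

We use the following facts from [17, Ch. 8] and [18, Ch. 4]. In them, $a$ is measurable and lies between two positive constants, and $h,g$ are bounded.

- **(E1)** If $v\ge0$ and $L_av\le hv+g$ in $B_4$, then $\int_{B_2}v\le C(\inf_{B_1}v+\|g\|)$.
- **(E2)** If $v\ge0$ and $L_av\ge hv+g$ in $B_2$, then $\sup_{B_1}v\le C_s[(\int_{B_2}v^s)^{1/s}+\|g\|]$ for every $s>0$. With (E1), this gives Harnack's inequality.
- **(E3)** Bounded solutions of $L_av=g$ obey Hölder estimates, up to $\partial\Omega$ for Lipschitz boundary data. If $a$ is Hölder, they obey $C^{1,\alpha}$ estimates, also up to a flat boundary piece on which they vanish.

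## III. Main results

In this section, we characterize the FGNE, construct them, and determine their boundary behavior. Put

$$W=\sum_iV_i,\qquad\psi_i=e^{V_i},\qquad\rho=e^{-2W},\qquad\rho_i=\rho\psi_i^2 .$$

For $\gamma_i=-\nabla V_i$, the closed loop has generator $L_\rho=L-\nabla W\cdot\nabla$. If player $i$ alone switches to the zero control, the generator is $L_{\rho_i}$. The Hamilton–Jacobi system has the two equivalent forms

$$L_\rho V_i+\tfrac12|\nabla V_i|^2=\delta V_i-f_i,\qquad L_\rho\psi_i=(\delta V_i-f_i)\psi_i,\qquad i\in\mathsf N.\tag{5}$$

**Theorem 1.** *Let Assumption 1 hold. A profile is an FGNE if and only if $\gamma_i=-\nabla V_i$, where the functions $V_i\in C^2(\Omega)$ are nonnegative, solve (5), and satisfy $W\to\infty$ as $d\to0$. In that case $V_i$ is the cost of player $i$, and, with $C$ independent of the equilibrium,*

$$W\ge\frac N{2N-1}\log\frac1d-C.\tag{6}$$

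*Proof.* **Step 1 – (A lower bound):** Let $\bar\tau(x)$ be the mean exit time of the uncontrolled state. Let $d_\ell$ be the distance to the hyperplane of the $\ell$th facet. For $\lambda>2\|b\|$ we have $L(1-e^{-\lambda d_\ell})\le-c$, so $\bar\tau\le Cd$.

Put $p=2-1/N$ and $\Gamma=\sum_i|\nabla V_i|^2-|\nabla W|^2/N\ge0$. For any nonnegative solution of (5), summing the equations gives

$$Le^{-pW}=pe^{-pW}\Big(\tfrac12\Gamma+\sum_if_i-\delta W\Big)\ge-\delta .\tag{7}$$

By the maximum principle,

$$e^{-pW}\le\limsup_{d\to0}e^{-pW}+Cd.\tag{8}$$

This yields (6) once $W\to\infty$ at the boundary.

**Step 2 – (Necessity):** Let $\gamma$ be an FGNE. Exhaust $\Omega$ by smooth domains $\Omega_k$, with exit times $\tau_k$. The costs up to $\tau_k$ solve linear Dirichlet problems and increase to the finite function $V_i$. By the Harnack and Schauder estimates, $V_i\in C^2$ and

$$\delta V_i=LV_i+\sum_j\gamma_j\cdot\nabla V_i+f_i+\tfrac12|\gamma_i|^2 .$$

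Let player $i$ use $-\nabla V_i$ until $\tau_k$ and $\gamma_i$ afterwards. This control is admissible and saves $\frac12\mathbb E\int_0^{\tau_k}e^{-\delta t}|\gamma_i+\nabla V_i|^2dt$. Hence $\gamma_i=-\nabla V_i$, and (5) follows.

On $[0,1]$, the relative entropy of the closed-loop law with respect to the uncontrolled law is at most $\frac12\mathbb E\int_0^1|\nabla W|^2dt\le Ne^\delta W(x)$. Staying in $\Omega$ until time $1$ has probability one under the first law and at most $\bar\tau(x)$ under the second. So $Ne^\delta W\ge-\log\bar\tau$, which tends to infinity as $d\to0$.

**Step 3 – (Admissibility):** Conversely, let $V$ be as stated. By (5), $L_\rho W\le\delta W$. Thus $e^{-\delta t}W(x_t)$, stopped at any $\tau_k$, is a nonnegative supermartingale, and the closed loop never reaches $\partial\Omega$. Itô's formula and Fatou's lemma show that its cost to player $i$ is at most $V_i(x)$.

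**Step 4 – (Completion of squares):** Let $u$ be admissible for player $i$. Put $\xi_t=u_t-\gamma_i(x_t)$ and $\Lambda_t=\int_0^t\xi\cdot dw+\frac12\int_0^t|\xi|^2ds$. Itô's formula gives, pathwise,

$$\begin{aligned}&\int_0^Te^{-\delta t}\big[(f_i+\tfrac12|u|^2)dt+u\cdot dw\big]\\&\qquad=V_i(x)+\delta\int_0^Te^{-\delta t}\Lambda_t\,dt+e^{-\delta T}\big(\Lambda_T-V_i(x_T)\big).\end{aligned}\tag{9}$$

Let $Z_T$ be the expectation of $\psi_i(x_T)$ in the closed loop. We have $\mathbb Ee^{-\Lambda_t}\le1$. Girsanov's theorem, with localization and pathwise uniqueness for the closed loop, gives $\mathbb E[e^{-\Lambda_T}\psi_i(x_T)]\le Z_T$. The stochastic integral in (9) has mean zero, so Jensen's inequality gives

$$J_i\ge V_i(x)-e^{-\delta T}\log Z_T .$$

**Step 5 – (The term at infinity):** In the closed loop, $v(t,x)=\mathbb E_x[\psi_i(x_t);\,t<\tau_k]$ solves $\partial_tv=L_\rho v$ with zero data on $\partial\Omega_k$. Hence

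$$\frac d{dt}\int\rho v^2=-\int\rho|\nabla v|^2+2\int\rho v\,b\cdot\nabla v\le\|b\|^2\int\rho v^2 .$$

Initially $\rho v^2=\rho_i\le1$. Interior parabolic estimates near $x$ give $v(T,x)\le C_xe^{CT}$ for $T\ge1$, uniformly in $k$. So $Z_T\le C_xe^{CT}$, and letting $T\to\infty$ gives $J_i\ge V_i(x)$. ∎

To construct equilibria, we first put a price on violation. Fix weights $\omega_i\in[0,1]$ with $\max_i\omega_i=1$, and Lipschitz functions $\theta_i\ge0$ on $\bar\Omega$. A *$\mu$-solution* is a solution of (5) in $C^2(\Omega)\cap C(\bar\Omega)$ with

$$V_i=\mu\omega_i+\theta_i\quad\text{on }\partial\Omega.\tag{10}$$

By the usual verification argument, it gives a Nash equilibrium of the game that ends at the exit time $\tau$ with discounted penalties (10).

**Theorem 2.** *Let Assumption 1 hold, and put $S=\{i:\omega_i=1\}$.*

*(i) For all large $\mu$ there are $\mu$-solutions that satisfy, with $C,\alpha$ independent of $\mu$,*

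$$V_i\le C(1+|\log d|)\quad(i\in\mathsf N),\qquad|V_i-V_j-\theta_i+\theta_j|\le Ce^{-\alpha V_i}\quad(i,j\in S).\tag{11}$$

*(ii) Every sequence of $\mu$-solutions with $\mu\to\infty$ that is bounded on compact subsets of $\Omega$ has a subsequence converging in $C^2_{\rm loc}$ to the costs of an FGNE guarded by $S$.*

*In particular, every nonempty coalition guards some FGNE. The boundary values of $V_i-V_j$ within the coalition can be prescribed to be $\theta_i-\theta_j$.*

*Proof.* Relabel so that $1\in S$. Put

$$C_0=\max_i\|\theta_i\|+\frac{1+\max_i\|f_i\|}{\delta},\quad K=4e^{C_0},\quad\varepsilon_j=e^{-\mu(1-\omega_j)},\quad\ell_j(y)=1-\varepsilon_j+\varepsilon_jy .$$

We look for a solution with

$$K^{-1}\le\psi_j/\ell_j(\psi_1)\le K,\qquad j\in\mathsf N.\tag{12}$$

Fix a smooth $\chi:\mathbb R\to[1/(2K),2K]$ that is the identity on $[1/K,K]$. In Steps 1–5, $\rho$ denotes the truncated weight

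$$\rho=a\,k(\psi_1),\qquad k(y)=\prod_j\ell_j(y)^{-2},\qquad a=\prod_j\chi\big(\psi_j/\ell_j(\psi_1)\big)^{-2}.$$

It equals $e^{-2W}$ when (12) holds. From Step 2 on, constants do not depend on $\mu\ge1$.

**Step 1 – (The truncated system):** Let $Y=e^{\mu+C_0}$. For large $\lambda$, the functions $H_i(x,y)=\lambda y-(\delta\log y-f_i(x))y$ increase in $y\in[1,Y]$, and so take values in $[\lambda,\lambda Y]$.

Given a measurable $\phi:\Omega\to[1,Y]^N$, solve the linear problems $(\lambda-L_{\rho(\phi)})\psi_i=H_i(x,\phi_i)$ with boundary values $e^{\mu\omega_i+\theta_i}$. The weak maximum principle gives uniqueness and $1\le\psi_i\le Y$. The solutions are bounded in $H^1$, so $\phi\mapsto\psi$ is compact in $L^2$, and it is continuous by uniqueness.

Schauder's theorem gives a fixed point. By (E3) and the Schauder estimates it lies in $C^2(\Omega)\cap C(\bar\Omega)$. It solves (5) and (10) with the truncated weight.

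**Step 2 – (Comparison between players):** We claim that

$$0\le V_j\le\omega_jV_1+C_0,\qquad V_1-V_j\le\mu(1-\omega_j)+C_0.\tag{13}$$

These inequalities hold on $\partial\Omega$. At an interior minimum of $V_j$, (5) gives $\delta V_j\ge f_j$. At an interior maximum of $V_j-\omega_jV_1$, it gives

$$\delta(V_j-\omega_jV_1)\le\tfrac12(\omega_j^2-\omega_j)|\nabla V_1|^2+f_j\le f_j .$$

At an interior maximum of $V_1-V_j$, it gives $\delta(V_1-V_j)\le f_1$. This proves (13). The lower bound in (12) follows for all $j$, and the upper bound for $j\in S$.

**Step 3 – (An interior bound):** Define the Kirchhoff transform $F=\int_{\psi_1}^\infty k(y)\,dy$. On $[1,\infty)$, the function $y^2k(y)$ is nonincreasing and $y^{2N}k(y)$ is nondecreasing. Therefore

$$\frac{\psi_1^{1-2N}}{2N-1}\le\frac{k(\psi_1)\psi_1}{2N-1}\le F\le k(\psi_1)\psi_1\le\frac1{\psi_1}.$$

Since $a\nabla F=-\rho\nabla\psi_1$, (5) gives

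$$L_aF=-hF,\qquad h=\frac{k(\psi_1)\psi_1}{F}(\delta V_1-f_1)\ge\delta V_1-C .$$

This equation is elliptic uniformly in $\mu$.

By (4) with a fixed cutoff, $\int_BV_1\le C$ on a fixed small ball $B$ inside $\Omega$. Hence $\int_BF\ge c$. As $\Omega$ is convex, each point is joined to $B$ by a chain of $O(1+|\log d|)$ overlapping balls, with radii comparable to their distances from $\partial\Omega$. Since $L_aF\le CF$, applying (E1) along the chain gives $F\ge cd^C$. So $\psi_1\le Cd^{-C}$. With (13), this is the first estimate in (11).

**Step 4 – (A boundary estimate):** Let $y\in C^2(\Omega)\cap C(\bar\Omega)$ and let $\theta$ be Lipschitz, with $y\le\theta$ on $\partial\Omega$. Suppose that $y-\theta\le\Lambda$ and $|\nabla\theta|\le\Lambda$ in $\Omega$, and that $L_{\rho_1}y\ge-\Lambda$ on $\{y>\theta\}$. We claim that

$$y-\theta\le C\Lambda\,\psi_1^{-\alpha}.\tag{14}$$

We first derive a weighted Sobolev inequality. By (3), $L_{\rho_1}(1/\psi_1)=-(\delta V_1-f_1)/\psi_1$. So (4) gives

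$$\int\rho_1v^2|\nabla V_1|^2\le C\int\rho_1(|\nabla v|^2+v^2).$$

Because $|\nabla\log(\rho_1/a)|\le2N|\nabla V_1|$, the right side also bounds $\int|\nabla(v\sqrt{\rho_1/a})|^2$. By Sobolev's inequality, it then bounds $\|v\sqrt{\rho_1}\|_{L^{q_0}}^2$ for some $q_0>2$. Step 3 gives $cd^C\le\rho_1\le C$, so a small negative power of $\rho_1$ has bounded integral. Hölder's inequality now yields a $q>2$ such that

$$\Big(\int\rho_1|v|^q\Big)^{2/q}\le C\int\rho_1(|\nabla v|^2+v^2)\tag{15}$$

for compactly supported Lipschitz $v$.

Normalize $\Lambda=1$. For $R$ above a large constant $R_0$, put $z=y-\theta-R/\psi_1$. Let $A(s)$ be the $\rho_1$-measure of $\{z>s\}$. Since

$$\{z>0\}\subset\{\psi_1>R\}\subset\{d\le CR^{-c}\},$$

we have $A(0)\le CR^{-c}$. On $\{z>0\}$ we have $\delta V_1\ge f_1$, and so $L_{\rho_1}(z+\theta)\ge-1$.

For $s\ge0$, test this inequality with the compactly supported function $v=(z-s)^+$. The result is $\int\rho_1|\nabla v|^2\le C\int\rho_1v^2+CA(s)$. Insert it in (15). The term $\int\rho_1v^2$ is absorbed because $A(0)$ is small, which leaves

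$$(t-s)^qA(t)\le CA(s)^{q/2},\qquad t>s\ge0 .$$

By Stampacchia's lemma [19], a nonincreasing function with this property vanishes at $CA(0)^{1/2-1/q}$. Thus $y-\theta\le R/\psi_1+CR^{-c}$. At a point where $\psi_1\ge R_0^2$, take $R=\psi_1^{1/2}$. Elsewhere (14) is trivial.

**Step 5 – (Removal of the truncation):** Let $j\notin S$. Let $K'$ be the maximum of $\psi_j-(e^{C_0}+1)\varepsilon_j\psi_1$, attained at $x^\star$, and suppose that $K'>e^{C_0}$. On $\partial\Omega$ we have $\psi_j\le e^{C_0}\varepsilon_j\psi_1$, so $x^\star$ is interior. There $V_j>C_0$ and $V_1\le\mu+C_0$, so

$$1\le L_\rho\psi_j\le(e^{C_0}+1)\varepsilon_jL_\rho\psi_1\le C\varepsilon_j\mu\,\psi_1(x^\star).$$

Take $y=(\psi_j-K')/(\varepsilon_j\psi_1)$ and $\theta=e^{C_0}$. Then $y\le\theta$ on $\partial\Omega$, and $y-\theta\le1$ with equality at $x^\star$. On $\{y>\theta\}$ we have $L_\rho\psi_j\ge0$, so (3) gives $L_{\rho_1}y\ge-\delta V_1y\ge-C\mu$. Now (14) at $x^\star$ gives

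$$1\le C\mu(\varepsilon_j\mu)^\alpha .$$

This is false for large $\mu$, because $\varepsilon_j$ decays exponentially. So $K'\le e^{C_0}$, (12) holds, and $V$ is a $\mu$-solution.

For $i\in S$, (3) gives

$$L_{\rho_1}(\psi_i/\psi_1)=\big(\delta(V_i-V_1)-f_i+f_1\big)\psi_i/\psi_1,\tag{16}$$

which is bounded by (13). Applying (14) to $y=\pm\psi_i/\psi_1$ and $\theta=\pm e^{\theta_i-\theta_1}$ completes the proof of (i).

**Step 6 – (Passage to the limit):** Take a sequence as in (ii). By (E3) and the Schauder estimates, a subsequence converges in $C^2_{\rm loc}$ to a solution $V$ of (5). The proof of (13) applies to every $\mu$-solution, and (8) gives $e^{-pW}\le e^{-\mu}+Cd$. By Theorem 1, the limit defines an FGNE.

By (13), $|V_i-V_1|\le C_0$ for $i\in S$, and $V_1\to\infty$ at $\partial\Omega$. For $j\notin S$, put $D=V_1-V_j+C_0\ge(1-\omega_j)V_1$. Then $D\to\infty$ at $\partial\Omega$, and (5) gives

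$$L_{\rho_j}D=\delta(V_1-V_j)-f_1+f_j-\tfrac12|\nabla D|^2\le\delta D .$$

As in Step 3 of Theorem 1, the state stays in $\Omega$ when player $j$ uses the zero control. Hence $V_j\le\|f_j\|/\delta$. ∎

*Remark 2.* For $\theta=0$, the penalized game is the Lagrangian game of a shared constraint in expectation, $\mathbb E[e^{-\delta\tau}]\le\epsilon$. The weights $\omega_i$ play the role of Rosen's weights [14]. A multiplier common to all players in the original units, as in a variational equilibrium, corresponds to $\omega_i=\kappa_i/\max_j\kappa_j$. In the limits described in Theorem 2, it leaves the constraint entirely to the most efficient players, however small their advantage.

**Theorem 3.** *Let Assumption 1 hold. Let $V$ be a limit of the solutions in Theorem 2(i), and put $m=|S|$. Take a point in the relative interior of a facet with inward unit normal $\nu$. Near this point, for every $i\in\mathsf N$,*

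$$V_i=\frac{\mathbf 1_{\{i\in S\}}}{2m-1}\log\frac1d+v_i,\qquad d\,\gamma_i=\frac{\mathbf 1_{\{i\in S\}}}{2m-1}\,\nu+O(d^\alpha),\tag{17}$$

*where $v_i$ is Hölder continuous up to the facet.*

*Proof.* **Step 1 – (A scalar equation):** Let $1\in S$, and redefine $F=\psi_1^{1-2m}$ and $a=\rho\psi_1^{2m}$. Then $a$ lies between positive constants, and

$$\rho=aF^\beta,\quad\beta=\frac{2m}{2m-1}>1,\qquad L_aF=-\Big(\delta\log\frac1F-(2m-1)f_1\Big)F.\tag{18}$$

The function $F$ is continuous on $\bar\Omega$, vanishes on $\partial\Omega$, and satisfies $F\ge cd^C$. The right side of its equation is bounded.

Testing with $(F-t)^+$ and letting $t\to0$ shows that $F\in H_0^1$. Testing with $\min(F,t)$ then gives $\int_{\{F<t\}}|\nabla F|^2\le Ct$. So the compactly supported cutoffs $\eta_t=\min\{1,(F/t-1)^+\}$ satisfy

$$\int\rho|\nabla\eta_t|^2\le Ct^{\beta-1}\to0\quad\text{as }t\to0.\tag{19}$$

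**Step 2 – (Rescaling):** This step and the next adapt the short proof of the boundary Harnack principle in [20]. Take $z$ on the facet near the given point, and a small $r$. Rescale by $x\mapsto z+rx$, and divide $F$ by $F_r=F(z+r\nu)$ and $\rho$ by $F_r^\beta$. Write $B_R^+$ for the half balls in the new coordinates.

Harnack chains give $cd^C\le F\le Cd^{-C}$ in $B_4^+$. Since $r^2\log(1/F_r)\le C$, (18) implies $L_aF\ge-CF-C$. This inequality persists when $F$ is extended by zero. By (E2), with $s$ so small that $d^{-Cs}$ is integrable, $F\le C$ in $B_2^+$. Hence $cd^C\le\rho\le C$ there, uniformly in $z$ and $r$.

Now repeat the derivation of (15) on $B_2^+$ for the weight $\rho$, using $y=\psi_1$ in (4). The only new term is $\delta r^2\int\rho V_1v^2$. It is absorbed by $\|v\sqrt\rho\|_{L^{q_0}}^2$, because (11) makes $r^2V_1$ small in every $L^s$ with $s<\infty$. So (15) holds for $\rho$ on $B_2^+$.

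Let $y$ be bounded with $|L_\rho y|\le G$, and let $\zeta\in C_c^1(B_1)$. Test the equation with $(\zeta\eta_t)^2(y-s)^+$, apply (15), and let $t\to0$ using (19). With $y_s=(y-s)^+$, we obtain

$$\Big(\int\rho|\zeta y_s|^q\Big)^{2/q}\le C\int\rho(|\nabla\zeta|^2+\zeta^2)y_s^2+CG^2\int_{\{y>s\}}\rho\zeta^2 .$$

As $q>2$, De Giorgi's iteration gives

$$\sup_{B_{1/2}^+}y\le C\Big(\int_{B_1^+}\rho\,(y^+)^2\Big)^{1/2}+CG.\tag{20}$$

**Step 3 – (The players outside $S$):** Let $j\notin S$. After rescaling, $|L_\rho\psi_j|\le Cr^2$. Let $o$ be the oscillation of $\psi_j$ on $B_2^+$. One of the functions $\sup\psi_j-\psi_j$ and $\psi_j-\inf\psi_j$ is at least $o/2$ at the point $\nu$. Call it $\phi$.

Harnack's inequality gives $\phi\ge c_so-C_sr^2$ on $B_1^+\cap\{d\ge s\}$. Apply (20) to $y=c_so-C_sr^2-\phi$. Its positive part is at most $c_so$ and is supported in $\{d\le s\}$. Thus $y\le C\sqrt s\,c_so+Cr^2$ on $B_{1/2}^+$.

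Fix $s$ with $C\sqrt s\le\frac12$. Then the oscillation of $\psi_j$ on $B_{1/2}^+$ is at most $(1-c_s/2)o+Cr^2$. By iteration, $\psi_j$ oscillates by $O(r^\alpha)$ on half balls of radius $r$ in the original coordinates.

**Step 4 – (The boundary law):** On a ball of radius $d(x)/2$ around $x$, the function $V_1$ oscillates by $O(1)$, by Harnack's inequality for $F$. The functions $V_j$ for $j\notin S$, and $V_i-V_1$ for $i\in S$, oscillate by $O(d^\alpha)$. This follows from Step 3, (6) and (11).

Rescale the ball to unit size and normalize each $\psi_i$ at its center. By (E3), first the $\psi_i$, and then the weights $\rho$ and $\rho_1$, are uniformly Hölder. The $C^{1,\alpha}$ estimate for (5) and (16) now gives

$$|\nabla V_j|\le Cd^{\alpha-1}\quad(j\notin S),\qquad|\nabla(V_i-V_1)|\le Cd^{\alpha-1}\quad(i\in S).\tag{21}$$

So these functions, and $a$, are Hölder up to the facet. By (E3), $F$ is $C^{1,\alpha}$ up to the facet.

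Let $\hat x$ be the tangential coordinate centered at the given point. Since $|\nabla a|\le Cd^{\alpha-1}$, the barrier $d+d^{1+\alpha/2}-|\hat x|^2$ is an $L_a$-subsolution for small $d$, where also $L_aF\le0$. Comparison in a small box $\{|\hat x|<r,\ 0<d<r^2/2\}$ gives $\partial_\nu F>0$ at the point.

Thus $F/d$ is positive and Hölder up to the facet, and $d\,\nabla\log F=\nu+O(d^\alpha)$. This is (17) for $i=1$. The other players follow from (21). ∎

For a scalar state, which is the setting of [1], the law holds for all equilibria.

**Theorem 4.** *Let Assumption 1 hold with $n=1$. For every FGNE and each endpoint of $\Omega$, there is a nonempty $S\subseteq\mathsf N$, with $m=|S|$, such that the following holds as the distance $d$ to that endpoint tends to zero.*

*(i) For $i\in S$, the function $V_i-\frac1{2m-1}\log\frac1d$ has a finite limit, and $d\,\gamma_i\to\nu/(2m-1)$.*

*(ii) For $j\notin S$, the function $V_j$ has a finite limit, and $\gamma_j=O(d)$.*

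*Proof.* Take the left endpoint and place it at $0$. Put $\tilde\rho=\rho\exp(2\int_0^xb)$ and $s=\int_x^{x_1}dy/\tilde\rho(y)$ for a fixed $x_1\in\Omega$. Then (5) becomes

$$\frac{d^2\psi_i}{ds^2}=2\tilde\rho^{\,2}(\delta V_i-f_i)\psi_i.\tag{22}$$

Since $\tilde\rho\le C\psi_i^{-2}$, the right side is $O(\tilde\rho)$. It is integrable in $s$, because $\tilde\rho\,ds=-dx$. So $d\psi_i/ds$ has a finite limit $\lambda_i$ as $x\to0$. By Theorem 1, $\sum_i\psi_i\to\infty$. Hence $s\to\infty$ and $\psi_i/s\to\lambda_i\ge0$.

Near the endpoint, $\sum_i(\delta V_i-f_i)\psi_i>0$, so $\sum_i\psi_i$ is convex in $s$. A convex function that tends to infinity has a positive limiting slope. Thus $S=\{i:\lambda_i>0\}$ is nonempty.

For $j\notin S$ we have $\tilde\rho\le Cs^{-2m}\psi_j^{-2}$, so the right side of (22) is $O(s^{-4m})$. Therefore $d\psi_j/ds=O(s^{1-4m})$, and $\psi_j$ converges. It follows that $\tilde\rho\sim cs^{-2m}$ and

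$$x=\int_s^\infty\tilde\rho\,ds\sim\frac{s\tilde\rho}{2m-1}.$$

Both assertions now follow from $\gamma_i=(d\psi_i/ds)/(\tilde\rho\psi_i)$ and from $\psi_i\sim\lambda_is$ for $i\in S$. ∎

*Remark 3.* For identical players in a symmetric equilibrium, (5) collapses to the single equation of [7], and the constant $1/(2N-1)$ can be read off from that paper. Theorems 3 and 4 show that unequal costs do not change the constant, and that only the guards count toward it.

*Remark 4.* A planner who minimizes $\sum_iJ_i$ splits the drift equally. By the case $N=1$ of Theorem 3, the planner pays $\frac1N\log\frac1d+O(1)$ near the interior of a facet. By (6), every FGNE is asymptotically at least $N^2/(2N-1)$ times as costly there.

## IV. Solvability of the mean-field-type game

In this section, we return to a finite horizon and to costs that involve the mean, as in [1]. We use the normalized dynamics (2) on $[0,T]$ with a given $x_0\in\Omega$, and the costs

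$$\begin{aligned}J_i={}&\mathbb E\Big[\int_0^T\big(f_i(t,x_t)+\tfrac12|u_{i,t}|^2\big)dt+g_i(x_T)\Big]\\&+\tfrac12\int_0^T\mathbb E[x_t]'\bar Q_i\,\mathbb E[x_t]\,dt+\tfrac12\mathbb E[x_T]'\bar P_i\,\mathbb E[x_T].\end{aligned}\tag{23}$$

The drift $b$ and the feedback laws may now depend on time. Admissibility is defined as before, on $[0,T]$.

**Assumption 2.** $\Omega$ is a nonempty bounded open polytope. The functions $b,f_i$ are Lipschitz on $[0,T]\times\bar\Omega$, each $g_i$ is smooth on $\bar\Omega$, and $\bar Q_i,\bar P_i$ are positive semidefinite.

**Theorem 5.** *Let Assumption 2 hold. There are feedback laws $\gamma_i(t,x)$ that are admissible from $x_0$ and from which no player has a profitable admissible deviation. If all $\bar Q_i,\bar P_i$ vanish, they can be chosen to have these properties from every initial time and state.*

*Proof.* For a continuous path $z:[0,T]\to\bar\Omega$, put

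$$f_i^z=f_i+z_t'\bar Q_ix+C,\qquad g_i^z=g_i+z_T'\bar P_ix+C,$$

with $C$ so large that both are nonnegative for all $z$. By convexity, it suffices to find $z$ and an equilibrium for the costs $f_i^z,g_i^z$ such that $\mathbb E[x_t]=z_t$. Write $\mathcal L=\partial_t+L$ and $|\nabla V|^2=\sum_i|\nabla V_i|^2$.

**Step 1 – (A truncated problem):** Fix $\mu$ with $d(x_0)>1/\mu$. Given $z$ and a measurable field $\beta$ with $|\beta|\le k$, solve

$$(\mathcal L+\beta\cdot\nabla+f_i^z)\psi_i=0,\qquad\psi_i=e^{g_i^z}+\mu(1-\mu d)^+\ \text{ if }t=T\text{ or }x\in\partial\Omega.\tag{24}$$

The Feynman–Kac formula gives $1\le\psi_i\le C(1+\mu)$ and $\psi_i/\psi_j\le C$.

Define a new $\beta$ as the projection of $-\nabla W$ onto the ball of radius $k$. Define a new $z$ as the mean of the state with the old drift $b+\beta$, stopped on leaving $\{d>1/\mu\}$. This map is compact in $L^2\times C[0,T]$ by interior parabolic estimates. It is continuous by the same estimates and Girsanov's formula. So it has a fixed point, at which (24) holds classically.

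**Step 2 – (Compactness):** We use a probabilistic argument in the manner of [21], [22]. Suppose that $\psi_i\le Y$ for all $i$ in some cylinder. Itô's formula for $\sum_i\psi_i^2$ bounds $\mathbb E\int|\nabla\psi|^2dt$, up to the exit time and from any starting point, by a constant depending on $Y$. Since $|\beta|\le C|\nabla\psi|$, the martingale $\int\beta\cdot dw$ has bounded BMO norm.

The exponential of such a martingale is bounded in $L^r$ for some $r>1$, and the associated change of measure preserves BMO, with constants depending only on the norm [23, Ch. 3]. So the stopped laws $\mathbb P^\beta$ and $\mathbb P^0$, with and without the drift $\beta$, satisfy

$$c\,\mathbb P^0(E)^C\le\mathbb P^\beta(E)\le C\,\mathbb P^0(E)^c\quad\text{for all events }E.$$

Consider a parabolic cylinder of radius $r$. At its final time, $\psi_i$ is on one side of its midrange on at least half of the ball of radius $r/2$. By the first inequality, the state reaches that set with probability at least $c$ from the half-size cylinder. Hence the oscillation contracts by a fixed factor, up to $O(r^2)$. This gives an interior Hölder estimate.

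An uncontrolled path started near the lateral or terminal boundary stops nearby with high probability. So the second inequality gives a modulus of continuity there, depending on that of the data.

For systems $\partial_t\psi+\frac12\Delta\psi=O(1+|\nabla\psi|^2)$, a Hölder estimate implies interior gradient estimates ([24, Ch. VII], [12]). The energy bound also makes $z$ uniformly $\frac12$-Hölder, so Schauder estimates apply. We may therefore let $k\to\infty$. We obtain a classical solution of (24), continuous on the closed cylinder, with $\beta=-\nabla W$ and with $z$ equal to the stopped mean.

**Step 3 – (An interior bound):** We claim that, uniformly in $\mu$,

$$\psi_1\le Cd^{-C},\qquad|\psi_i/\psi_1-1|\le C\psi_1^{-\alpha}.\tag{25}$$

Both bounds hold at $t=T$, and the second holds on $\partial\Omega$. Assuming them at a time $t_1$, we prove them on $[t_1-T_0,t_1]\cap[0,T]$. The constants $C,\alpha$ will change, but $T_0$ will not, so finitely many repetitions suffice.

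For any $\eta>0$, we have $|\psi_i-\psi_1|\le\eta\psi_1+C_\eta$ at time $t_1$ and on $\partial\Omega$. Let $\bar f$ bound all $f_i^z$. By the Feynman–Kac formula, throughout the interval,

$$(1-\eta)e^{-T_0\bar f}\psi_1-C\le\psi_i\le(1+\eta)e^{T_0\bar f}\psi_1+C .$$

Put $\Theta=\sum_i(V_i-W/N)^2$, which is bounded. Choose $\eta$ and $T_0$, depending only on $N$ and $\bar f$, so that $\Theta\le1/64$ wherever $\psi_1$ exceeds some constant.

With $p$ and $\Gamma$ as in Theorem 1, the equations $\mathcal LV_i=\nabla W\cdot\nabla V_i-\frac12|\nabla V_i|^2-f_i^z$ give

$$\mathcal LW\ge\tfrac p2|\nabla W|^2-\tfrac12\Gamma-C,\qquad\mathcal L\rho\ge\rho|\nabla V|^2,$$

$$\mathcal L\Theta\ge(1-\sqrt\Theta)\Gamma-2\sqrt{\Theta\Gamma}\,|\nabla W|-C .$$

Where $\Theta\le1/64$, these imply $\mathcal L(W+\Theta)\ge\frac14|\nabla V|^2-C$. Elsewhere $\rho\ge c$. So for a large constant $C_1$, the function $H=W+\Theta+C_1\rho$ satisfies $\mathcal LH\ge\frac14|\nabla V|^2-C$ everywhere. It plays the role of the Lyapunov functions in [13]. Since $|\nabla H|\le C|\nabla V|$, we get $\mathcal Le^{-\epsilon H}\le Ce^{-\epsilon H}$ for small $\epsilon$.

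Let $\pi=\prod_\ell d_\ell$, the product over the facets. The identity $(x_0-x)\cdot\nabla\log\pi=\sum_\ell(d_\ell(x_0)/d_\ell-1)$ gives $|\nabla\log\pi|\ge c/d-C$. Also $\Delta\log\pi\ge-C/d^2$. Hence $\mathcal L\pi^s\ge-C\pi^s$ for a large exponent $s$.

For large $s$ we also have $e^{-\epsilon H}\ge c\pi^s$ at time $t_1$. By comparison, this holds on the whole interval, with a smaller $c$. This is the first bound in (25).

**Step 4 – (A boundary estimate):** Let $\mathcal L'=\partial_t+L_{\rho_1}$. Put $y_1=1/\psi_1$ and $y_i=\psi_i/\psi_1$ for $i\ge2$. Then $|\mathcal L'y_i|\le Cy_i$. For $\alpha\le1/(2N)$, the function $\Psi=\prod_iy_i^\alpha$ is comparable to $\psi_1^{-\alpha}$ and satisfies

$$\mathcal L'\Psi\le\Psi\,(C-c|\nabla V|^2).$$

Let $\phi$ be the square root of the mean exit time of Brownian motion from $\Omega$. Then $\Delta\phi=-(1+|\nabla\phi|^2)/\phi$, so

$$\mathcal L'\phi\le-\frac1{2\phi}+C\phi\,(1+|\nabla V|^2).$$

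For small $\alpha$, Step 3 gives $\phi\le C\sqrt d\le C\Psi$. For a large $C_2$, we therefore have $\mathcal L'(\phi+C_2\Psi)\le-1$ wherever $\psi_1$ exceeds some constant. The maximum principle on that set gives $|y_i-1|\le C(\phi+C_2\Psi)$ for $i\ge2$. This is the second bound in (25).

**Step 5 – (Passage to the limit and verification):** By (25) and Step 2, a subsequence converges locally as $\mu\to\infty$, uniformly up to $t=T$. The paths $z$ also converge, because the expected control energy is at most $2W(0,x_0)\le C$.

As in (7), $\mathcal Le^{-pW}\ge0$. In the limit, $e^{-pW(t,x)}$ is therefore at most the probability that the uncontrolled state stays in $\Omega$ until $T$. So $W\to\infty$ at $\partial\Omega$, uniformly for $t\le T'<T$. As in Theorem 1, the closed loop does not exit before $T$, and its cost is at most $V_i$.

Finite control energy makes the law of $x_T$ absolutely continuous, so $x_T\in\Omega$ almost surely. Local convergence of the drifts gives $\mathbb E[x_t]=z_t$ for $t<T$, and continuity extends this to $T$.

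Finally, take an admissible deviation. Write (9) with $\delta=0$ on $[0,T']$ and let $T'\to T$. The realized cost plus $\int_0^Tu\cdot dw$ equals $V_i(0,x_0)+\Lambda_{T-}$, and Fatou's lemma gives $\mathbb Ee^{-\Lambda_{T-}}\le1$. By Jensen's inequality, the deviation costs at least $V_i(0,x_0)$. The same argument applies from every $(t,x)$, which proves the last assertion. ∎

## V. Illustration

We consider a continuous-time version of the microgrid in [1], with two generators and one storage unit. We add a storage capacity $\bar x$, and omit the generation limits and the costs on mean generation. With a load $\mathsf L$, the storage level follows

$$dx_t=(-0.1x_t+0.90u_t^1+0.94u_t^2-\mathsf L)\,dt+0.2\,dw_t,\qquad1.5<x_t<\bar x .$$

Both control weights equal $0.5$, so $\kappa_1=40.5$ and $\kappa_2=44.18$. For a Lipschitz time-varying load and a convex quadratic cost on mean storage, Theorem 5 gives an equilibrium whose trajectories respect the reserve level with probability one.

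For a constant load and the discounted costs (1c), Theorem 4 leaves three possibilities at the reserve level, and Theorem 2 shows that all three occur. The table gives the leading terms in the original units, with $d=x-1.5$. Its last column follows because the stationary density is proportional to $\tilde\rho$, which is of order $d^{2m/(2m-1)}$.

| Guards | Delivery $0.90u^1$ | Delivery $0.94u^2$ | Long-run fraction of time with $d<\epsilon$ |
|---|---|---|---|
| $\{1\}$ | $0.04/d$ | $O(d)$ | of order $\epsilon^3$ |
| $\{2\}$ | $O(d)$ | $0.04/d$ | of order $\epsilon^3$ |
| $\{1,2\}$ | $0.04/(3d)$ | $0.04/(3d)$ | of order $\epsilon^{7/3}$ |

Two guards together deliver only two thirds of what one guard delivers alone, so the storage spends more time very close to its reserve level. If both generators face the same increasing fine for a violation, then $\omega_1\approx0.917$ and $\omega_2=1$. The limits in Theorem 2 are then guarded by generator 2 alone.

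## VI. Conclusion

Under Assumption 1, we have characterized the stationary feedback equilibria of discounted games with a shared almost-sure state constraint. Every nonempty coalition can guard the constraint, and the guards we construct share the effort according to a law that depends only on their number. For a scalar state this law covers all equilibria. We have also proved existence on a finite horizon with convex quadratic costs on the mean state.

Several questions remain open. We have not proved uniqueness for given boundary data, or excluded penalized solutions that diverge inside $\Omega$. On a finite horizon, we have constructed only an equilibrium in which all players guard. Our results do not cover constraints on the controls, mean-field terms in the dynamics or control costs, or vector states that violate Assumption 1(iii).
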